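# Coupled sampling without replay: optimal zeroth-order rates with an observed latent source

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex zeroth-order optimization with decision-dependent distributions generated by a common latent source. Evaluating one latent draw at two decisions is known to lower the exponent of $1/\epsilon$ in the sample complexity from $6$ to $4$ under first-order smoothness, and from $4.5$ to $3.5$ under second-order smoothness. We ask how much of this gain survives when each draw can be recorded but never replayed. For losses that are Lipschitz in the decision and in a latent variable of dimension $k\ge2$, we determine the optimal exponent among methods with polynomial dependence on the decision dimension. Under first-order smoothness it is $6-\frac{10}{k+3}$. Under second-order smoothness it is $\frac92-\frac7{k+3}$ for $k\ge4$ and $\frac92-\frac6{k+2}$ for $k\le4$. Replay improves the exponent exactly when $k>2$ in the first case and $k>4$ in the second. The main algorithm matches each draw with its nearest neighbor in a long window of past queries. The lower bounds hold in polylogarithmic decision dimension, even if all future draws are announced in advance.

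**Keywords** Decision-dependent distributions, zeroth-order optimization, coupled sampling, nearest-neighbor matching, lower bounds

## 1 Introduction

This paper concerns the nonconvex problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim\mathcal D(x)}[f(x,\xi)]=\mathbb E_{\zeta\sim P_0}[h(x,\zeta)],\qquad h(x,\zeta):=f(x,T(x,\zeta)).\tag{1.1}$$

The latent variable $\zeta$ describes an individual before any decision is made, and $T(x,\zeta)\sim\mathcal D(x)$ is that individual's response to the decision $x$. The goal is to find $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ from observed losses.

Such problems are central to performative prediction [19]. With independent loss observations, Hikima and Takeda [11] obtained sample complexity $\mathcal O(d^2\epsilon^{-6})$ under first-order smoothness, and Liu et al. [17] obtained $\mathcal O(d^2\epsilon^{-4.5})$ under second-order smoothness. Lian, Shi and Wang [16] reached both rates using Polyak momentum and implicit gradient transport (IGT). They then improved them to $\mathcal O(d^2\epsilon^{-4})$ and $\mathcal O(d^2\epsilon^{-3.5})$ by evaluating one latent draw at two perturbed decisions.

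This coupling requires *replay*. A simulator can rerun an individual under a second decision, but a deployed system usually cannot. It may, however, be able to *record* the attributes $\zeta$ of each individual it meets. We ask how much of the benefit of coupled sampling such records can recover.

Several existing ideas bear on the question. Residual feedback [21] subtracts the previous loss from the current one, without using $\zeta$. Sequential matching [12] and input-dependent baselines [18] use covariates to reduce variance. Nearest-neighbor control variates [5, 15] attain Bakhvalov's rate [3] for a single Lipschitz integral. Interpolation in the data variable has been used to speed up gradient methods when the evaluation points can be chosen [14], and contextual bandits have been studied with two evaluations at the same context [9]. We know of no earlier result giving the stationarity complexity of (1.1) with observed, single-use draws.

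There are two difficulties. The first is staleness. A longer history offers closer matches in $\zeta$, but its losses were observed at decisions farther from the current one. The second is proving optimality. The standard hard instances [1, 6] have dimension polynomial in $1/\epsilon$, so they do not identify the exponent of a bound containing factors of $d$. Low-dimensional instances are now available for exact oracles [22], and joint lower bounds have been studied for reusable samples [20]. Here the instance must also carry noise that is Lipschitz in both arguments and resists matching at every scale.

Let $p=1$ and $p=2$ denote first- and second-order smoothness, and let $k\ge2$ be the dimension of $\zeta$. Our results are expressed through

$$\gamma_1(k)=6-\frac{10}{k+3},\qquad
\gamma_2(k)=\begin{cases}\dfrac92-\dfrac6{k+2},&k\le4,\\[2mm] \dfrac92-\dfrac7{k+3},&k\ge4.\end{cases}\tag{1.2}$$

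| Reference | Access to $\zeta$ | $p=1$ | $p=2$ | Bound |
|---|---|---|---|---|
| Hikima and Takeda [11] | none | $6$ | $5$ | upper |
| Liu et al. [17], Lian et al. [16] | none | $6$ | $4.5$ | upper |
| Lian et al. [16] | replayed | $4$ | $3.5$ | upper |
| This paper | recorded, used once | $\gamma_1(k)$ | $\gamma_2(k)$ | upper and lower |
| This paper | chosen freely, replayed | $4$ | $\min\{\gamma_2(k),3.5\}$ | upper and lower |

Table 1: Exponents of $1/\epsilon$, with factors polynomial in $d$ and $\log(1/\epsilon)$ suppressed. The last two rows assume Lipschitz dependence on $\zeta\in[0,1]^k$, which the other rows do not need.

### 1.1 Contributions

- *Matched sampling.* We give a method that makes one query per iteration and has complexity $\mathcal O(d^2\epsilon^{-\gamma_p(k)})$ for $k\ge2p$. This beats the independent-sampling exponent for every finite $k$. For $k\le2p$, the method recovers the coupled bounds of [16] without replay.
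- *Rates below the coupled exponent.* Under second-order smoothness, a trust-region variant attains exponent $3$ for $k=2$ and $3.3$ for $k=3$.
- *Optimality.* We prove matching lower bounds for all randomized algorithms, using a smooth binary counter with noise attached to its levels. It follows that replay improves the optimal exponent if and only if $k>2p$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. The integer $k\ge2$ is fixed. All problem constants are normalized to one, which can be arranged by dividing the loss by the largest of them.

**Assumption 2.1** (Lipschitz latent source). *The law $P_0$ is supported on $\mathcal Z\subseteq[0,1]^k$, $F(0)-\inf F\le1$, and*
$$|h(x,\zeta)-h(y,\zeta')|\le\|x-y\|+\|\zeta-\zeta'\|_\infty\qquad(x,y\in\mathbb R^d,\ \zeta,\zeta'\in\mathcal Z).$$

**Assumption 2.2** (First-order smoothness). *The gradient $\nabla F$ exists and is $1$-Lipschitz.*

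**Assumption 2.3** (Second-order smoothness). *The Hessian $\nabla^2F$ exists and is $1$-Lipschitz.*

Let $\mathcal P_1(d,k)$ be the class of problems satisfying Assumptions 2.1 and 2.2, and let $\mathcal P_2(d,k)$ be the subclass also satisfying Assumption 2.3. In both classes $\|\nabla F\|\le1$.

### 2.1 Access models

We use three oracles, listed in increasing order of strength.

- **Logged.** After the algorithm chooses its $t$-th query $y_t$, a fresh $\zeta_t\sim P_0$ is drawn and $(\zeta_t,h(y_t,\zeta_t))$ is returned. The law $P_0$ is unknown.
- **Preview.** The same, except that $P_0$ and the whole sequence $\zeta_1,\zeta_2,\dots$ are announced at the start. Query $t$ must still use $\zeta_t$.
- **Replay.** The algorithm knows $P_0$ and may evaluate $h$ at any pair $(y,\zeta)\in\mathbb R^d\times\mathcal Z$.

### 2.2 Smoothing and nearest neighbors

Let $F_\delta(x)$ be the average of $F$ over the ball of radius $\delta$ centered at $x$. It inherits the smoothness of $F$. Taylor's formula and symmetry give $\|\nabla F_\delta-\nabla F\|\le\delta^p$ on $\mathcal P_p(d,k)$. For $u$ uniform on the unit sphere, we have [10]

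$$\nabla F_\delta(x)=\frac d\delta\,\mathbb E[F(x+\delta u)u].\tag{2.1}$$

We also use a classical packing estimate; see [4, Chapter 2].

**Lemma 2.1.** *If $\zeta_0,\dots,\zeta_W$ are i.i.d. in $[0,1]^k$ and $k\ge2$, then $\mathbb E\min_{1\le i\le W}\|\zeta_0-\zeta_i\|_\infty^2\le4W^{-2/k}$.*

*Proof.* Let $D_i\le1$ be the sup-norm distance from $\zeta_i$ to the nearest other point. The open cubes with centers $\zeta_i$ and sides $D_i$ are disjoint and lie in $[-\frac12,\frac32]^k$. Hence $\sum_iD_i^k\le2^k$. Exchangeability gives $\mathbb ED_0^k\le2^k/W$, and Jensen's inequality finishes the proof. □

## 3 Zeroth-order methods with matched sampling

The algorithms in this section use only the logged oracle.

### 3.1 A nearest-neighbor residual estimator

Algorithm 3.1 uses normalized momentum with IGT, as in [2, 8, 16]. Its estimator modifies residual feedback [21]: the subtracted loss is that of the most similar individual among the last $W$.

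---

**Algorithm 3.1** Zeroth-order momentum with IGT and nearest-neighbor matching

**Input:** radius $\delta$, momentum parameter $\beta\in(0,1]$, window $W$, iteration count $n$.

1. Set $\eta=\beta\delta$, $m_0=0$, and $x_t=0$ for $t\le1$.
2. For $t=1-W,\dots,0$, query $y_t=0$ and record $\zeta_t$ and $\ell_t=h(y_t,\zeta_t)$.
3. For $t=1,\dots,n$:
   - Set $w_t=x_t+\frac{1-\beta}\beta(x_t-x_{t-1})$ and draw $u_t$ uniformly from the unit sphere.
   - Query $y_t=w_t+\delta u_t$ and record $\zeta_t$ and $\ell_t=h(y_t,\zeta_t)$.
   - Let $\iota(t)$ be the smallest index minimizing $\|\zeta_t-\zeta_s\|_\infty$ over $t-W\le s<t$.
   - Set $g_t=\frac d\delta(\ell_t-\ell_{\iota(t)})u_t$ and $m_t=(1-\beta)m_{t-1}+\beta g_t$.
   - Set $x_{t+1}=x_t-\eta m_t/\|m_t\|$, with $0/0=0$.

**Output:** $\hat x$ drawn uniformly from $x_1,\dots,x_n$.

---

Let $\mathcal F_t$ denote the history through query $t$.

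**Lemma 3.1.** *Under Assumption 2.1, $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla F_\delta(w_t)$ and*
$$\big(\mathbb E\|g_t\|^2\big)^{1/2}\le\bar\sigma:=\frac d\delta\Big(4\delta+W\eta+2W^{-1/k}\Big).\tag{3.1}$$

*Proof.* The loss $\ell_{\iota(t)}$ is determined by $\mathcal F_{t-1}$ and $\zeta_t$. The direction $u_t$ is independent of this pair and has mean zero. Hence $\ell_{\iota(t)}u_t$ has conditional mean zero, and (2.1) gives the first claim.

For every $s$ we have $\|y_s-x_s\|\le2\delta$ and $\|x_{s+1}-x_s\|\le\eta$. Therefore
$$|\ell_t-\ell_{\iota(t)}|\le4\delta+W\eta+\|\zeta_t-\zeta_{\iota(t)}\|_\infty.$$
Lemma 2.1 and Minkowski's inequality give (3.1). □

The term $W\eta$ measures staleness, and $2W^{-1/k}$ measures the mismatch in $\zeta$. Both affect only the variance.

### 3.2 Convergence of the matched method

The next two lemmas follow the analysis of Cutkosky and Mehta [8].

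**Lemma 3.2** (Momentum tracking). *On $\mathcal P_p(d,k)$,*
$$\mathbb E\|m_t-\nabla F(x_t)\|\le(1-\beta)^t+\sqrt\beta\,\bar\sigma+3\delta^p.$$

*Proof.* Put $\varepsilon_t=m_t-\nabla F_\delta(x_t)$, so that $\|\varepsilon_0\|\le1$. Then
$$\varepsilon_t=(1-\beta)\varepsilon_{t-1}+\beta\big(g_t-\nabla F_\delta(w_t)\big)+\rho_t,$$
where
$$\rho_t=(1-\beta)\big(\nabla F_\delta(x_{t-1})-\nabla F_\delta(x_t)\big)+\beta\big(\nabla F_\delta(w_t)-\nabla F_\delta(x_t)\big).$$
For $p=1$, we have $\|\rho_t\|\le\eta+\beta\delta=2\beta\delta$. For $p=2$, the linear Taylor terms cancel because $(1-\beta)(x_{t-1}-x_t)+\beta(w_t-x_t)=0$. This leaves $\|\rho_t\|\le\frac12(\eta^2+\beta\delta^2)\le\beta\delta^2$.

After unrolling the recursion, the terms $\rho_s$ contribute at most $2\delta^p$. The estimation errors are martingale differences, so their weighted sum has second moment at most $\beta^2\bar\sigma^2\sum_{s\ge0}(1-\beta)^{2s}\le\beta\bar\sigma^2$. Adding the smoothing bias proves the claim. □

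**Lemma 3.3** (Descent estimate). *Under Assumption 2.2,*
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|m_t-\nabla F(x_t)\|+\eta^2/2.$$

*Proof.* Combine the smoothness inequality with $\langle g,m/\|m\|\rangle\ge\|m\|-\|m-g\|\ge\|g\|-2\|m-g\|$. □

**Theorem 3.1.** *Let $p\in\{1,2\}$ and $\epsilon\in(0,1)$. Choose*
$$\delta=\epsilon^{1/p},\quad r=\max\Big\{\delta,\Big(\frac{\epsilon^2\delta^3}{d^2}\Big)^{\frac1{k+3}}\Big\},\quad\beta=\Big(\frac{\epsilon\delta}{dr}\Big)^2,\quad W=\lceil r^{-k}\rceil,\quad n=\Big\lceil\frac1{\eta\epsilon}\Big\rceil.$$
*On $\mathcal P_p(d,k)$, Algorithm 3.1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le26\epsilon$. Its number of queries is*
$$\mathcal O\Big(d^2\epsilon^{-3-\frac1p}+d^{\,2-\frac4{k+3}}\,\epsilon^{-3-\frac3p+\frac{4+6/p}{k+3}}\Big).\tag{3.2}$$

*Proof.* Summing Lemma 3.3 and applying Lemma 3.2 gives
$$\mathbb E\|\nabla F(\hat x)\|\le\frac1{\eta n}+\frac\eta2+\frac2{\beta n}+2\sqrt\beta\,\bar\sigma+6\delta^p.$$
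Since $\delta\le r\le1$, we have $\eta\le\beta\le\epsilon^2$ and
$$W\eta\le\frac{2\epsilon^2\delta^3}{d^2r^{k+2}}\le2r.$$
Thus $\bar\sigma\le8dr/\delta$ and $\sqrt\beta\,\bar\sigma\le8\epsilon$, and the five terms sum to at most $26\epsilon$. Finally, $W\le2/\eta\le2n$, so the query count is $\mathcal O(d^2r^2(\epsilon\delta)^{-3})$. This is (3.2). □

Replacing $\epsilon$ by $\epsilon/26$ and comparing the two exponents in (3.2) gives the following.

**Corollary 3.2.** *With the logged oracle, $\mathcal O(d^2\epsilon^{-\gamma_p(k)})$ queries suffice when $k\ge2p$, and $\mathcal O(d^2\epsilon^{-3-1/p})$ queries suffice when $k\le2p$.*

**Remark 3.1.** For $k>2p$, fixed $d$ and small $\epsilon$, the window is much longer than the momentum horizon $1/\beta$. Under the restriction $W\le1/\beta$, which corresponds to matching within a batch, the same calculation gives only $6-\frac8{k+2}$ for $p=1$.

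**Remark 3.2.** With replay, one can replace $\ell_{\iota(t)}$ by $h(w_t,\zeta_t)$ and take $r=\delta$. The proof then recovers the bound $\mathcal O(d^2\epsilon^{-3-1/p})$ of [16] for every $k$.

**Remark 3.3.** Suppose each loss also contains unrecorded noise with conditional mean zero and variance at most $\varsigma^2\le1$. The bracket in (3.1) then grows by at most $2\varsigma$. Replacing $r$ by $\max\{r,\varsigma\}$ adds $\mathcal O(d^2\varsigma^2\epsilon^{-3-3/p})$ to (3.2).

### 3.3 A trust-region method for latent dimensions two and three

When $k<2p$, it pays to estimate the integral over $\zeta$ directly. We use split-sample nearest-neighbor control variates [5, 15]. Because $P_0$ is unknown, we integrate the control variates against one pool of draws shared by the whole run.

**Lemma 3.4.** *Let Assumption 2.1 hold, and let $\alpha,\kappa\in(0,\frac12)$ and $Q,R\ge1$. With probability at least $1-\kappa$, one can estimate $F$ within $\alpha$ at each of $Q$ adaptively chosen points of the ball $\|y\|\le R$, using*
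$$\mathcal O\big((Q\alpha^{-2k/(k+2)}+d\alpha^{-2})\Lambda\big),\qquad\Lambda:=\log\frac{QR}{\alpha\kappa},$$
*logged queries.*

*Proof.* First collect a pool $Z_1,\dots,Z_m$ of latent draws, where $m=\lceil Cd\alpha^{-2}\Lambda\rceil$ and $C$ is a large absolute constant. Put $N=\lceil(256/\alpha^2)^{k/(k+2)}\rceil$.

A *trial* at $y$ consists of two batches of $N$ queries at $y$. Let $\mathrm{nn}(\zeta)$ be the draw in the first batch nearest to $\zeta$, with ties broken by index. Let $\zeta_1',\dots,\zeta_N'$ be the second batch. The trial returns
$$\frac1m\sum_{j=1}^mh(y,\mathrm{nn}(Z_j))+\frac1N\sum_{i=1}^N\big[h(y,\zeta_i')-h(y,\mathrm{nn}(\zeta_i'))\big].$$
Every loss in this formula has been observed. We report the median of $\Theta(\Lambda)$ trials.

Write $\bar h(y)=\int h(y,\mathrm{nn}(\zeta))\,P_0(d\zeta)$. Given the history before the trial, Lemma 2.1 shows that the second average estimates $F(y)-\bar h(y)$ with mean squared error at most $4N^{-1-2/k}\le\alpha^2/64$. Its error exceeds $\alpha/2$ with conditional probability at most $1/16$. Hence, with probability at least $1-\kappa/2$, this happens in fewer than half the trials at each of the $Q$ points.

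For the first average, note that each map $\mathrm{nn}$ depends only on draws made at predetermined times, so it is independent of the pool. The function $h(y,\mathrm{nn}(\zeta))$ is $1$-Lipschitz in $y$ and has oscillation at most $1$ in $\zeta$. Apply Hoeffding's inequality with tolerance $\alpha/4$ on an $\alpha/8$-net of the ball, of size at most $(1+16R/\alpha)^d$, and take a union bound over all trials. With probability at least $1-\kappa/2$, the first average is within $\alpha/2$ of $\bar h(y)$ for every trial and every $y$ in the ball. Uniformity in $y$ covers the adaptive choice of points. □

**Theorem 3.3.** *On $\mathcal P_2(d,k)$ with $k\in\{2,3\}$, $\mathcal O(d^7\epsilon^{-\gamma_2(k)}\log(d/\epsilon))$ logged queries suffice to achieve $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$, for $\epsilon\in(0,\frac12)$.*

*Proof.* Set $\delta=\sqrt\epsilon$, $\mu=\delta/d$, $n=\lceil\delta^{-3}\rceil$ and $x_1=0$. Obtain estimates $\hat F$ from Lemma 3.4 with $\alpha=\mu^3$, $\kappa=\epsilon$, $R=(n+2)\delta$ and $Q=\mathcal O(d^2n)$. At $x=x_t$, form
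$$g_i=\frac{\hat F(x+\mu e_i)-\hat F(x-\mu e_i)}{2\mu},\qquad H_{ij}=\frac{\hat F(x+\mu e_i+\mu e_j)-\hat F(x+\mu e_i)-\hat F(x+\mu e_j)+\hat F(x)}{\mu^2}.$$
If all estimates are accurate, the entrywise errors are at most $2\mu^2$ and $5\mu$. Hence $\|g-\nabla F(x)\|\le2\delta^2$ and $\|H-\nabla^2F(x)\|\le5\delta$.

Let $s$ minimize $g^\top s+\frac12s^\top Hs$ over $\|s\|\le\delta$, and set $x_{t+1}=x_t+s$. By the trust-region optimality conditions [7, Chapter 7], there is $\lambda\ge0$ with
$$(H+\lambda I)s=-g,\qquad H+\lambda I\succeq0,\qquad\lambda(\|s\|-\delta)=0.$$
The model value is therefore at most $-\lambda\delta^2/2$. Taylor's formula gives
$$F(x_{t+1})-F(x_t)\le-\lambda\delta^2/2+5\delta^3,\qquad\|\nabla F(x_{t+1})\|\le\lambda\delta+8\delta^2.$$
Eliminating $\lambda$ and summing yields
$$\frac1n\sum_{t=1}^n\|\nabla F(x_{t+1})\|\le\frac2{n\delta}+18\delta^2\le20\epsilon.$$
Draw $\hat x$ uniformly from $x_2,\dots,x_{n+1}$. The failure event adds at most $\epsilon$ to the expected gradient norm. The query count is
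$$\mathcal O\Big(\big(d^2\delta^{-3}(d/\delta)^{6k/(k+2)}+d^7\delta^{-6}\big)\log(d/\epsilon)\Big),$$
which is within the stated bound. Replace $\epsilon$ by $\epsilon/21$. □

## 4 Lower bounds

The hard instance makes an algorithm recover $M$ hidden keys in sequence, at a cost of about $N$ queries each. The keys are arranged in a binary tree, and different subtrees reuse the same coordinates. This keeps the dimension polylogarithmic. A node of height $j$ carries noise of size proportional to $2^j$, which persists while the $2^j$ leaves below it are being solved.

Throughout, $C$ and $c$ are positive absolute constants, and $q$ is an integer larger than an absolute constant. Fix integers $0\le K<I\le J$ and a real number $\sigma$, and put
$$M=2^J,\qquad N=4^K\Big\lfloor\frac{\sigma^2}{66q^2}\Big\rfloor,\qquad B_j=2^{k(I-j)}.$$
We assume
$$kJ\le q,\qquad\sigma\ge q^2,\qquad B_K\ge q^{26}8^K\sigma^2,\qquad MN\le2^{q/4}.\tag{4.1}$$

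### 4.1 A smooth counter with multiscale noise

**Keys and registers.** Take a complete binary tree with root $o$ and $M$ leaves. Write $|a|$ for the height of a node $a$, with leaves at height $0$, and $a^-,a^+$ for its left and right children.

Divide $z\in\mathbb R^{d_0}$, where $d_0=(2J+1)q$, into *registers* of $q$ coordinates. The root has its own register. At each height $j<J$, all left children share one register and all right children share another. Let $z^a$ be the register used by $a$.

Give each node an independent uniform key $v_a\in\{\pm1\}^q$. We say that $z$ *opens* $a$ if $v_{a,l}z^a_l>0$ for every $l$. A given $z$ opens $a$ for at most one value of $v_a$.

**Gates.** Let $\psi\in C^3(\mathbb R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'(t)=140t^3(1-t)^3$ in between. On $[0,\frac12]$ we have $\psi(t)\le35t^4$ and $\psi'(t)\ge17.5t^3$. By symmetry,
$$\psi'\ge\min\{\psi,1-\psi\}^{3/4}.\tag{4.2}$$
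With $\tanh$ applied coordinatewise, define
$$\tau_a=\tanh(2^{-|a|}z^a),\qquad S_a=\langle v_a,\tau_a\rangle,\qquad\phi_a=\psi\big(2(S_a-q+1)\big).$$
If $z$ does not open $a$, then $S_a\le q-1$ and $\phi_a=0$. Set
$$\pi_{a^-}=(1-\phi_{a^-})(1-\phi_{a^+}),\qquad\pi_{a^+}=\phi_{a^-}(1-\phi_{a^+}),\qquad\Pi_o=1,\qquad\Pi_{a^\pm}=\Pi_a\pi_{a^\pm}.$$
Then $\pi_{a^-}+\pi_{a^+}+\phi_{a^+}=1$, and $\sum_{|a|=j}\Pi_a\le1$ for each $j$.

**The counter.** Let $A_j=3q(j+1)2^j$. For a leaf, set $U_a=q+S_a$. For $|a|=j+1$, set
$$U_a=\pi_{a^-}U_{a^-}+\pi_{a^+}(A_j+U_{a^+})+\phi_{a^+}\big(2A_j+2^{j+1}(q+S_a)\big).\tag{4.3}$$
The three terms reward, in turn, progress in the left subtree, progress in the right subtree, and movement toward the key of $a$. Induction gives
$$0\le U_a\le A_{|a|}-q2^{|a|}.\tag{4.4}$$
Define $R_0$ by $\tanh R_0=1-\frac1{2q}$, and let $\omega(t)=\int_0^t\psi$. If $j_l$ is the height of the register containing coordinate $l$, put
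$$\Phi(z)=\sum_{l=1}^{d_0}2^{j_l}\,\omega\big(2^{-j_l}|z_l|-R_0\big)-U_o(z).$$

**The latent source.** Let $\vartheta=\frac12-\frac1{4I}$. Let $P_0$ be uniform on the set $\mathcal Z\subset[0,1]^k$ of points $\sum_{i=1}^I\vartheta^ib_i$ with digits $b_i\in\{0,1\}^k$. The *level-$j$ cell* $[\zeta]_j$ consists of the points sharing their first $I-j$ digits with $\zeta$. There are $B_j$ equally likely cells at level $j$.

**The noise.** For each leaf $a$ and each $\zeta\in\mathcal Z$, draw $X_{a,\zeta}\sim\mathcal N(0,I_q)$. For each node with $1\le|a|\le K$ and each level-$|a|$ cell $\mathsf c$, draw $X_{a,\mathsf c}\sim\mathcal N(0,1)$. These variables are independent of one another and of the keys. They are drawn once, as part of the instance. Define
$$\Xi(z,\zeta)=\sigma\sum_{|a|=0}\Pi_a\langle X_{a,\zeta},\tau_a\rangle+\sigma\sum_{j=1}^K2^j\sum_{|a|=j}\Pi_aX_{a,[\zeta]_j},\qquad\Psi=\Phi-\Xi,$$
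and let $\bar\Xi=\mathbb E_\zeta\,\Xi(\cdot,\zeta)$.

**Lemma 4.1** (Regularity). *We have $\Phi(0)-\inf\Phi\le Cq^22^J$ and $|\partial^\nu\Phi|\le Cq^2$ for all multi-indices with $1\le|\nu|\le3$. On an event $\mathcal E$ of probability at least $0.9$, the following hold for all $z,\zeta,\zeta'$:*
$$|\partial^\nu\bar\Xi|\le Cq^{-11}\ \ (0\le|\nu|\le3),\qquad\|\nabla_z\Xi\|\le C\sigma q^3,$$
$$|\Xi(z,\zeta)-\Xi(z,\zeta')|\le C\sigma q^32^I\|\zeta-\zeta'\|_\infty.$$

The proof is in Appendix A.

**Lemma 4.2** (Gradient bound). *If $z$ does not open the root, then some partial derivative of $\Phi$ at $z$ has absolute value at least $cq^{-10}$.*

*Proof.* Regard $U_o$ as a function of independent variables $S_b$, one for each node, and set $D_b=2^{-|b|}\partial U_o/\partial S_b$. Let $\chi_b=1$ for a leaf and $\chi_b=\phi_{b^+}$ otherwise, so that $\partial U_b/\partial S_b=2^{|b|}\chi_b$. Write $\phi_b'=d\phi_b/dS_b$. Then $D_o=\chi_o$, and for $|a|=j+1$,
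$$\begin{aligned}
D_{a^-}&=\Pi_{a^-}\chi_{a^-}+\Pi_a\,\phi'_{a^-}(1-\phi_{a^+})\,2^{-j}\big[A_j+U_{a^+}-U_{a^-}\big],\\
D_{a^+}&=\Pi_{a^+}\chi_{a^+}+\Pi_a\,\phi'_{a^+}\,2^{-j}\big[2A_j+2^{j+1}(q+S_a)-(1-\phi_{a^-})U_{a^-}-\phi_{a^-}(A_j+U_{a^+})\big].
\end{aligned}$$
By (4.4), both brackets lie in $[2^j,A_{j+1}]$. In particular, for an absolute constant $C_1\ge1$,
$$0\le D_{a^\pm}\le C_1q^2\,\Pi_a.\tag{4.5}$$

*Selecting a node.* Put $\theta=(8C_1q^3)^{-4}$. Start at the root, and at the current node $a$ apply the first rule that fits.

1. If $a$ is a leaf or $\phi_{a^+}>1-\theta$, stop and select $a$.
2. If $\phi_{a^+}\ge\theta$, stop and select $a^+$.
3. If $\theta\le\phi_{a^-}\le1-\theta$, stop and select $a^-$.
4. Move to $a^-$ if $\phi_{a^-}<\theta$, and to $a^+$ otherwise.

Each move multiplies $\Pi$ by at least $(1-\theta)^2$, so every visited node has $\Pi_a\ge1-2q\theta$. Let $b$ be the selected node. The rules and the fact that $\phi_o=0$ ensure $\phi_b<1$. The formulas above and (4.2) give
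$$D_b\ge(1-2q\theta)(1-\theta)\theta^{3/4}\ge\tfrac12\theta^{3/4}.$$

If $b=o$, no other node shares its register. Otherwise the parent of $b$ was visited. The other nodes sharing the register then have distinct parents whose weights $\Pi$ sum to at most $2q\theta$. By (4.5), their values of $D$ sum to at most $2C_1q^3\theta=\frac14\theta^{3/4}$.

*Selecting a coordinate.* Since $\phi_b<1$, we have $S_b<q-\frac12$. Some coordinate $l$ therefore has $y:=2^{-|b|}v_{b,l}z^b_l<R_0$. The chain rule gives
$$-v_{b,l}\frac{\partial\Phi}{\partial z_l^b}\ge\tfrac14\theta^{3/4}\operatorname{sech}^2y+\psi(-y-R_0).$$
If $y\le-R_0-1$, the right side is at least $1$. Otherwise $|y|\le R_0+1$, so $\operatorname{sech}^2y\ge e^{-2}\operatorname{sech}^2R_0\ge e^{-2}/(2q)$. Since $\theta^{3/4}\ge cq^{-9}$, the claim follows. □

### 4.2 Information revealed by the queries

Order the nodes by post-order $\prec$: first the left subtree, then the right subtree, then the node itself. Let $a_1\prec\dots\prec a_M$ be the leaves. For a leaf $a$, let $a^{(j)}$ be its ancestor of height $j$. Define $\Psi^a$ by replacing $\phi_b$ with $0$ for all $b\succeq a$, everywhere in the definition of $\Psi$.

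**Lemma 4.3** (Locality). *If $z$ opens no node $b\succeq a$, then $\Psi(z,\cdot)=\Psi^a(z,\cdot)$. Moreover, for all $z$ and $\zeta$,*
$$\Psi^a(z,\zeta)=\Gamma^a(z,\zeta)-\Pi_a\langle v_a+\sigma X_{a,\zeta},\tau_a\rangle-\sigma\sum_{j=1}^K2^j\,\Pi_{a^{(j)}}X_{a^{(j)},[\zeta]_j}.\tag{4.6}$$
*Here the weights are computed from the modified gates and satisfy $0\le\Pi_a\le\Pi_{a^{(j)}}$. The weights and $\Gamma^a$ involve only keys and Gaussian variables of nodes preceding $a$.*

*Proof.* Unopened gates vanish, which gives the first claim. Unrolling (4.3) writes $U_o$ as $\sum_b\Pi_b\chi_b2^{|b|}S_b$ plus a polynomial in the gates.

Consider $b\succ a$. If $b$ is an ancestor of $a$, then $b^+\succeq a$, so $\chi_b=0$ after the modification. Otherwise $b$ lies in the right subtree of a node whose left child is $a$ or an ancestor of $a$. The gate of that left child has been set to zero, so $\Pi_b=0$. Collecting the remaining terms gives (4.6). □

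Divide the times $1,\dots,MN$ into $M$ consecutive *stages* of length $N$. Fix a stage $i$. For $1\le j\le K$, let $\mathcal W_j$ be the union of those stages $i'\le i$ for which $a_{i'}$ lies below $a_i^{(j)}$. Thus $|\mathcal W_j|\le2^jN$.

A time $t$ in stage $i$ is *isolated at level $j$* if $[\zeta_t]_j\ne[\zeta_s]_j$ for every other $s\in\mathcal W_j$. Let $j(t)$ be the largest level at which $t$ is isolated, with $j(t)=0$ if there is none.

**Lemma 4.4** (Collision bound). *If the $\zeta_t$ are i.i.d. from $P_0$, then with probability at least $1-Ke^{-q}$,*
$$\frac{q^2}{\sigma^2}\sum_{t\in\text{stage }i}4^{-j(t)}\le1.\tag{4.7}$$

*Proof.* Let $n_j$ count the times in stage $i$ whose level-$j$ cell appeared earlier in $\mathcal W_j$. By (4.1) and $k\ge2$, we have $B_j\ge4^{K-j}B_K\ge4^{K-j}2^KN$. Given the past, each time is therefore counted with probability at most $2^jN/B_j\le8^{j-K}$. Hence $\mathbb Ee^{n_j}\le\exp(2N8^{j-K})$, and $n_j\le2N8^{j-K}+q$ except with probability $e^{-q}$.

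At most $2n_j$ times in the stage fail to be isolated at level $j$. Indeed, each such time that is not counted by $n_j$ is the first visit to its cell, and that cell receives a later, counted visit. If $j(t)=j-1<K$, then $t$ is not isolated at level $j$. Consequently
$$\sum_t4^{-j(t)}\le N4^{-K}+\sum_{j=1}^K4^{1-j}\cdot2\big(2N8^{j-K}+q\big)\le33N4^{-K}+3q.$$
The definition of $N$ and the bound $\sigma\ge q^2$ give (4.7). □

**Lemma 4.5** (Progress bound). *Suppose an algorithm makes fewer than $MN$ preview queries to $\Psi$. Its output opens the root with probability at most $0.1$, over the instance, the draws and the algorithm's randomness. If $K=0$, the same holds for replay queries.*

*Proof.* Pad the run and count its output as query number $MN$. Call a query in stage $i$ *premature* if it opens some node $b\succeq a_i$. Any query that opens the root is premature.

Consider the auxiliary run in which stage $i$ is answered using $\Psi^{a_i}$. By Lemma 4.3, the true and auxiliary runs make the same queries up to and including the first premature one. It suffices to bound the probability of a premature query in the auxiliary run.

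Fix $i$, and write $a=a_i$ and $v=v_a$. Keys of nodes after $a$ do not affect the auxiliary run through stage $i$. The probability that this stage opens any of those nodes is at most $2MN2^{-q}$. It remains to treat $a$ itself.

*Preview queries.* Condition on the algorithm's randomness and on a latent sequence satisfying (4.7). For times $t$ in the stage, single out the following Gaussian variables:

- the vectors $X_{a,\zeta}$ for $\zeta\in\mathcal Z_0:=\{\zeta_t:j(t)=0\}$;
- the scalars $Y_t:=X_{a^{(j(t))},[\zeta_t]_{j(t)}}$ for $j(t)\ge1$.

By Lemma 4.3 and isolation, the $Y_t$ are distinct, and $Y_t$ enters no answer through stage $i$ other than answer $t$. Isolation also gives $\zeta_t\notin\mathcal Z_0$ when $j(t)\ge1$. Neither $v$ nor any $X_{a,\zeta}$ enters an earlier stage.

Condition further on all other keys and Gaussian variables. This fixes the history before stage $i$. Let $z_t$ be the query at time $t$. By (4.6), the stage can be simulated without knowing $v$ from
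$$V_\zeta=X_{a,\zeta}+\frac v\sigma\quad(\zeta\in\mathcal Z_0),\qquad
V_t=Y_t+\frac{\Pi_a(z_t)}{\Pi_{a^{(j(t))}}(z_t)}\cdot\frac{\langle v,\tau_a(z_t)\rangle}{\sigma2^{j(t)}}\quad(j(t)\ge1),$$
where $0/0=0$. Reveal the $V_\zeta$ first and then the $V_t$ in time order.

For fixed $v$, the law $\mathbb P_v$ of these observations is that of independent standard Gaussians plus predictable shifts $\mu_l$. On every path, (4.7) gives $\sum_l\mu_l^2\le1$. Let $\mathbb Q$ be the law with no shifts. The likelihood ratio is $L_v=\exp(\sum_l\mu_lV_l-\frac12\sum_l\mu_l^2)$, where $l$ indexes the scalar observations. Its square is $\exp(\sum_l\mu_l^2)$ times the likelihood ratio for the shifts $2\mu_l$. Thus $\mathbb E_{\mathbb Q}L_v^2\le e$.

Let $E_v$ be the event that a simulated query in the stage opens $a$ when the key is $v$. Each query does so for at most one $v$, so $\sum_v\mathbb Q(E_v)\le N$. The Cauchy–Schwarz and Jensen inequalities give
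$$2^{-q}\sum_v\mathbb P_v(E_v)\le2^{-q}\sum_v\sqrt{e\,\mathbb Q(E_v)}\le\sqrt{eN2^{-q}}.\tag{4.8}$$

*Replay queries with $K=0$.* Condition on the algorithm's randomness and on the whole instance except $v$ and the vectors $X_{a,\zeta}$. Reveal $V_\zeta$ when $\zeta$ is first requested in the stage. Given $v$ and the past, each new vector has law $\mathcal N(v/\sigma,I_q)$. The squared shifts sum to at most $Nq/\sigma^2\le1$, so (4.8) holds again.

Summing over stages, the probability of a premature query is at most
$$M\Big(2MN2^{-q}+Ke^{-q}+\sqrt{eN2^{-q}}\Big).$$
Since $MN\le2^{q/4}$ and $K\le q$, this is below $0.1$ for large $q$. □

### 4.3 Optimal exponents

**Theorem 4.1.** *Fix $p\in\{1,2\}$ and $k\ge2$. There is a constant $C_k$ such that the following holds for all sufficiently small $\epsilon$ and all $d\ge C_k\log^2(1/\epsilon)$. Any randomized algorithm that uses at most $n$ preview queries and achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ throughout $\mathcal P_p(d,k)$ must have*
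$$n\ge\epsilon^{-\gamma_p(k)}\log^{-C_k}(1/\epsilon).$$
*For replay queries, the same holds with $\gamma_p(k)$ replaced by $\min\{\gamma_p(k),3+1/p\}$.*

*Proof.* *Parameters.* Set
$$q=\lceil24k\log_2(1/\epsilon)\rceil,\qquad\epsilon_0=q^{17}\epsilon,\qquad\delta=\epsilon_0^{1/p},\qquad\lambda=\epsilon_0\delta,$$
$$\sigma_0=\min\{\epsilon_0^{-1},\lambda^{-k/(k+2)}\},\qquad\sigma=q^{-13}\sigma_0,$$
$$J=\Big\lfloor\log_2\frac1\lambda\Big\rfloor,\qquad I=\Big\lceil\log_2\frac1{\lambda\sigma_0}\Big\rceil,\qquad K=\Big\lfloor\frac{\log_2(\lambda^{-k}\sigma_0^{-k-2})}{k+3}\Big\rfloor.$$
For replay, take $K=0$ instead. In either case $K\ge0$ and
$$2^{kI}\ge(\lambda\sigma_0)^{-k}\ge2^{(k+3)K}\sigma_0^2.$$
This gives $B_K\ge q^{26}8^K\sigma^2$, and hence $K<I$. For small $\epsilon$ we also have $I\le J$, $kJ\le q$ and $\sigma\ge q^2$.

If $k\ge2p$, then $\sigma_0=\epsilon_0^{-1}$, and in the preview case $2^K\asymp(\epsilon_0^2\delta^{-k})^{1/(k+3)}$. If $k\le2p$, then $\sigma_0=\lambda^{-k/(k+2)}$ and $K=0$. Substituting in each case gives
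$$MN\asymp q^{-28}\,\frac{4^K\sigma_0^2}{\lambda}\asymp q^{-28}\epsilon_0^{-\gamma},\tag{4.9}$$
where $\gamma$ is the exponent claimed for the oracle in question. In particular, $MN\le\epsilon^{-6}\le2^{q/4}$, so (4.1) holds.

*Admissibility.* On $\mathbb R^{d_0}$, where $d_0\le3q^2$, define
$$h(x,\zeta)=q^{-6}\lambda\,\Psi(x/\delta,\zeta),$$
and ignore any further coordinates of $x$. This has the form (1.1), with $T=h$ and $f(x,\xi)=\xi$. On $\mathcal E$, Lemma 4.1 gives the following bounds.

- The Lipschitz constant in $x$ is at most $Cq^{-3}\epsilon_0\sigma$.
- The Lipschitz constant in $\zeta$ is at most $Cq^{-3}\lambda\sigma2^I$.
- The gap $F(0)-\inf F$ is at most $Cq^{-4}\lambda2^J$.
- For $1\le s\le p$, we have $\|\nabla^{s+1}F\|\le Cq^{-4}d_0^{3/2}\epsilon_0\delta^{-s}\le C/q$.

All four quantities are at most one for large $q$, so the instance lies in $\mathcal P_p(d,k)$.

*Failure of the algorithm.* On $\mathcal E$, Lemmas 4.1 and 4.2 show that whenever $x/\delta$ does not open the root,
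$$\|\nabla F(x)\|\ge q^{-6}\epsilon_0\big(cq^{-10}-Cq^{-11}\big)=(cq-C)\epsilon>2\epsilon.$$
Suppose $n<MN$. By Lemmas 4.1 and 4.5, with probability at least $0.8$ the event $\mathcal E$ holds and $\hat x/\delta$ does not open the root. Hence, for some fixed instance in $\mathcal E$, the output fails to open the root with probability at least $1/2$. For that instance $\mathbb E\|\nabla F(\hat x)\|>\epsilon$.

Therefore $n\ge MN$, and (4.9) completes the proof. □

Call an exponent $\gamma$ *attainable* for an oracle if $\mathrm{poly}(d,\log(1/\epsilon))\,\epsilon^{-\gamma}$ queries suffice on $\mathcal P_p(d,k)$ for all $d$ and all small $\epsilon$.

**Corollary 4.2.** *For both the logged and the preview oracle, the least attainable exponent is $\gamma_p(k)$. For the replay oracle it is $\min\{\gamma_p(k),3+1/p\}$. These exponents coincide if and only if $k\le2p$.*

*Proof.* Corollary 3.2, Theorem 3.3 and Remark 3.2 give the upper bounds. For the lower bounds, apply Theorem 4.1 with $d=\lceil C_k\log^2(1/\epsilon)\rceil$, so that every polynomial factor in $d$ is polylogarithmic. The last statement follows from (1.2). □

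## 5 Conclusions

We determined the accuracy exponent of problem (1.1) when latent draws are observed but used only once. Recording the draws is as good as replaying them up to latent dimension two under first-order smoothness, and up to dimension four under second-order smoothness. Above these thresholds, the optimal exponent increases toward that of independent sampling and is attained by matching over a long window. Advance knowledge of the arrivals does not improve it.

The lower bounds are worst-case over $P_0$ and use $d$ of order $\log^2(1/\epsilon)$. We do not claim optimal dependence on $d$; with replay, linear dependence is already known for Goldstein stationarity [13]. The case $k=1$ inherits the upper bounds for $k=2$, but we have not determined its optimal exponent.

## A Proof of Lemma 4.1

**Weights.** For $1\le|\nu|\le3$, the chain rule bounds each of $|\partial^\nu S_a|$, $|\partial^\nu\phi_a|$ and $|\partial^\nu\pi_a|$ by $C2^{-|a|}$. The factors of $\Pi_a$ depend on registers of distinct heights, all at least $|a|$.

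Sum $|\partial^\nu\Pi_a|$ over $|a|=j$, one height at a time, starting at the bottom. An undifferentiated height contributes a factor of at most one. Between one and three heights are differentiated, and each contributes at most $C2^{-j}$. If $\nu$ involves a register on which $\Pi_a$ does not depend, the derivative vanishes. Hence
$$\sum_{|a|=j}|\partial^\nu\Pi_a|\le C2^{-j},\qquad1\le|\nu|\le3.\tag{A.1}$$

**The counter.** Let $j$ be the lowest height appearing in $\nu$, and let $\nu_j$ be the part of $\nu$ at that height. Each $U_b$ is affine in $2^{|b|}S_b$, with slope in $[0,1]$ and coefficients depending only on lower registers. This gives $|\partial^\nu U_o|\le C$ when $j=J$.

When $j<J$,
$$\partial^{\nu_j}U_o=\sum_{|a|=j+1}\Pi_a\,\partial^{\nu_j}U_a.$$
By (4.3), (4.4) and the same affine dependence, each derivative of such a $U_a$ of order one to three, in coordinates of height at least $j$, is bounded by $C(1+2^{-j}A_{j+1})\le Cq^2$. Leibniz's rule and (A.1) give $|\partial^\nu U_o|\le Cq^2$.

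The first sum in the definition of $\Phi$ is nonnegative and vanishes at zero. Its partial derivatives of orders one to three are bounded by $C$. Together with (4.4), this proves both claims about $\Phi$.

**The noise.** Let $\mathcal E$ be the event that both of the following hold.

- Every scalar Gaussian variable has absolute value at most $q$.
- For each node of height $j\le K$, the average of its Gaussian variables over the $B_j$ cells has all coordinates bounded by $q/\sqrt{B_j}$ in absolute value.

There are at most $4q4^q$ conditions, and each fails with probability at most $2e^{-q^2/2}$. Thus $\mathbb P(\mathcal E)\ge0.9$ for large $q$.

On $\mathcal E$, (A.1) and $K\le q$ give $|\partial^\nu\Xi|\le C\sigma q^2$ for $1\le|\nu|\le3$. Since $d_0\le3q^2$, it follows that $\|\nabla_z\Xi\|\le C\sigma q^3$. Applying the same estimates to the averaged coefficients, and using $\sum_{|a|=j}\Pi_a\le1$ when $\nu=0$, gives
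$$|\partial^\nu\bar\Xi|\le\frac{C\sigma q^22^K}{\sqrt{B_K}}\le Cq^{-11},\qquad0\le|\nu|\le3.$$

Finally, suppose $\zeta$ and $\zeta'$ first differ in digit $i=I-j$. Then
$$\|\zeta-\zeta'\|_\infty\ge\vartheta^i-\sum_{l>i}\vartheta^l\ge\vartheta^i(1-2\vartheta)\ge\frac{2^{j-I}}{4I}.$$
Their cells agree at all levels above $j$, so
$$|\Xi(z,\zeta)-\Xi(z,\zeta')|\le2\sigma q^2+2\sigma q\sum_{l=1}^j2^l\le C\sigma q^22^j.$$
Dividing the two estimates and using $I\le q$ proves the last claim. □
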